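# THE NUMBER OF TERMS IN ERGODIC MEANS OF AMENABLE AND LEFT REVERSIBLE SEMIGROUPS IN HILBERT SPACES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The hybrid steepest descent scheme of Li and Gao uses left regular means to produce approximate common fixed points of a non-expansive semigroup. We ask how many terms a mean needs in order to do this for all representations in Hilbert spaces. For any $k$ elements of a discrete left reversible semigroup, amenable or not, and $0<\varepsilon\le1/2$, we construct a mean with at most $k\varepsilon^{-c}$ terms whose root mean square residual is at most $\varepsilon$ times the diameter of the orbit. Here $c$ is a large absolute constant, and it cannot be smaller than $2$. If the $k$ tested mappings are non-expansive but the others are only $L$-Lipschitzian with $L>1$, an amenable example requires exponentially many terms. For $k\ge4$, $\varepsilon\le1/100$ and $1\le L\le2$, the logarithm of the worst-case number of terms has the exact order $\log k+\log(1/\varepsilon)+(L-1)/\varepsilon^2$.

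Keywords: *Common fixed point; non-expansive mapping; amenable semigroup; left reversible semigroup; ergodic mean; expander; hybrid steepest descent method.*

## 1. INTRODUCTION

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$, and $S$ is a semigroup without topology. A representation of $S$ on $C$ is a family of mappings $T_t:C\to C$ with $T_{st}=T_sT_t$. It is called $L$-Lipschitzian, or non-expansive, if every $T_t$ is so. We write $Fix(S)$ for its set of common fixed points and put
$$d(x)=\operatorname{diam}\{T_tx:t\in S\}.$$
For a non-expansive representation and $p\in Fix(S)$, we have $d(x)\le2\|x-p\|$.

**Definition 1.1.** *Let $B(S)$ be the space of bounded real functions on $S$.*

*(1) $S$ is left reversible if $aS\cap bS\ne\emptyset$ for all $a,b\in S$.*

*(2) For a mean $\mu$ and $s\in S$, let $s\mu$ be the image of $\mu$ under $t\mapsto st$. Then $S$ is left amenable if some mean on $B(S)$ satisfies $s\mu=\mu$ for all $s$. A sequence of means is left regular if $\|s\mu_n-\mu_n\|\to0$ for all $s$.*

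*(3) A finite mean is a finitely supported probability $\mu$ on $S$. Its number of terms is the size of its support, and $T_\mu x=\sum_t\mu(t)T_tx$.*

A left invariant mean gives every set $aS$ mass one, so left amenable semigroups are left reversible. So are all groups.

Nonlinear ergodic theory began in 1975 with the following theorem of Baillon [1]; see also [2].

**Theorem 1.1.** *If $T:C\to C$ is non-expansive and has a fixed point, then $\frac1n\sum_{j<n}T^jx$ converges weakly to a fixed point of $T$ for each $x\in C$.*

In 1981, Takahashi [3] treated non-commutative semigroups.

**Theorem 1.2.** *For a non-expansive representation of a left and right amenable semigroup with $Fix(S)\neq\emptyset$, there is a non-expansive retraction $P$ of $C$ onto $Fix(S)$ such that $PT_t=T_tP=P$ and $Px\in\overline{co}\{T_tx:t\in S\}$.*

Further results on such retractions are in [4,5]. Fixed point theorems for left reversible semigroups were proved by Lim [6] and recently, for weakly continuous actions, by Wiśnicki [7]. These results are qualitative.

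Li and Gao [8] used left regular means in the scheme
$$\begin{cases}u_n=T^{F_m}_{r_{m,n}}\cdots T^{F_1}_{r_{1,n}}x_n,\\ y_n=\delta_nJ^M_{\xi_n}(u_n-\xi_nAu_n)+(1-\delta_n)J^W_{\zeta_n}(u_n-\zeta_nBu_n),\\ x_{n+1}=\eta_n\gamma f(y_n)+\beta_nx_n+((1-\beta_n)I-\eta_nF)T_{\mu_n}y_n.\end{cases}\tag{1.1}$$
It seeks a point of $Fix(S)$ that also solves two monotone inclusions and a system of equilibrium problems; the data are specified in Corollary 3.6. Left regularity enters in Step 8 of their proof. There it yields, for bounded $E\subset C$ and $t\in S$,
$$\sup_{y\in E}\|T_tT_{\mu_n}y-T_{\mu_n}y\|\to0.\tag{1.2}$$

This route to (1.2) can be arbitrarily expensive. On a group, a finite mean that is almost invariant on $B(S)$ has a Følner set among its level sets. Erschler [9] showed that Følner functions of finitely generated amenable groups can exceed any prescribed function. We therefore study the cost of (1.2) itself.

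**Definition 1.2.** *Let $s_1,\dots,s_k\in S$, $\varepsilon>0$ and $L\ge1$. A finite mean $\mu$ is $(\varepsilon,L)$-ergodic for $s_1,\dots,s_k$ if*
$$\frac1k\sum_{i=1}^k\|T_{s_i}T_\mu x-T_\mu x\|^2\le\varepsilon^2d(x)^2\tag{1.3}$$
*for all $H$ and $C$, every $L$-Lipschitzian representation on $C$ in which $T_{s_1},\dots,T_{s_k}$ are non-expansive, and every $x\in C$ with $d(x)<\infty$.*

The setting of [8] is $L=1$. The case $L>1$ is natural because almost invariant means work for every $L$; see Remark 3.7(a).

In this paper we show that, for $L=1$, polynomially many terms suffice on every left reversible semigroup, with a bound that does not depend on the semigroup. We then show that this fails for every $L>1$, even on an amenable semigroup, and we find the order of the logarithm of the worst-case number of terms.

The idea of replacing all words by walks on an expander comes from derandomization, in particular from Rozenman and Vadhan [10], Chen, Moore and Russell [11], and Jeronimo, Mittal, Roy and Wigderson [12]. Those works amplify a spectral gap of linear operators. Here the mappings are nonlinear and no gap is assumed. Our first lower bound adapts the usual moment count for abelian Cayley graphs, as in [13]. The second uses the division of a tree into heavy and light edges [14].

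## 2. PRELIMINARIES

For a finite set $I$ and $g:I\to H$, put $\|g\|_2^2=|I|^{-1}\sum_i\|g(i)\|^2$.

**Lemma 2.1** ([15, Theorem 1.1]) *Every nonempty finite set $I$ has permutations $\pi_1,\dots,\pi_{16}$ such that the operator $(Pg)(i)=\frac1{16}\sum_lg(\pi_l^{-1}i)$ satisfies $\|Pg\|_2\le\frac12\|g\|_2$ whenever $\sum_ig(i)=0$.*

The cited theorem gives the factor $2\sqrt{15}/16<1/2$ for real functions. Expansion in an orthonormal basis gives it for $H$-valued functions. Clearly $\|Pg\|_2\le\|g\|_2$ for all $g$.

**Lemma 2.2** *Let $S$ be left reversible. Suppose that each non-root vertex $v$ of a finite rooted tree carries a label $s(v)\in S$. Then there are elements $u(v)\in S$ such that $s(v)u(v)=u(v')$ whenever $v'$ is the parent of $v$.*

**Proof** By induction, any finitely many sets $aS$ have a common element. We now use induction on the height, height zero being trivial. Let $v_1,\dots,v_m$ be the children of the root, and let $u_j$ be a solution on the subtree at $v_j$. Choose $t_j\in S$ so that all products $s(v_j)u_j(v_j)t_j$ coincide. Assign this product to the root, and assign $u_j(v)t_j$ to each vertex $v$ of the $j$-th subtree. ∎

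Fix an $L$-Lipschitzian representation and a point $x$ with $d=d(x)<\infty$. Put $\tau=(L^2-1)d^2$. For a finite mean $\nu$ and $z\in H$, define
$$m(\nu)=T_\nu x,\qquad Q(\nu,z)=\sum_t\nu(t)\|T_tx-z\|^2,\qquad V(\nu)=Q(\nu,m(\nu)).$$
Then
$$Q(\nu,z)=V(\nu)+\|m(\nu)-z\|^2.\tag{2.1}$$
For $s\in S$ we also define
$$D(s,\nu,z)=Q(\nu,z)-Q(s\nu,z)+2\|m(s\nu)-z\|^2.\tag{2.2}$$
The next lemma is a form of the variance computation behind Baillon's theorem.

**Lemma 2.3** *Let $s,u\in S$ and $z\in co\{T_tx:t\in S\}$.*

*(i) $D(s,\nu,z)$ is a convex function of $\nu$.*

*(ii) $V(s\nu)\le V(\nu)+\tau$ and $\|T_sz-z\|^2\le2(D(s,\nu,z)+\tau)$. If $T_s$ is non-expansive, both inequalities hold with $0$ in place of $\tau$.*

*(iii) We have*
$$2(V(u\nu)-V(s\nu))+\|m(u\nu)-z\|^2+2\|m(s\nu)-z\|^2\le2(D(s,\nu,z)+\tau)+2\|T_uz-z\|^2.$$

**Proof** Part (i) holds because $Q$ and $m$ are affine in $\nu$. Since $\|T_tx-z\|\le d$,
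$$Q(u\nu,T_uz)\le L^2Q(\nu,z)\le Q(\nu,z)+\tau,$$
and $\tau$ can be omitted if $T_u$ is non-expansive. Taking $u=s$ and $z=m(\nu)$ gives the first inequality in (ii). By (2.1) and (2.2), the same estimate gives
$$V(u\nu)-V(s\nu)+\|m(u\nu)-T_uz\|^2+\|m(s\nu)-z\|^2\le D(s,\nu,z)+\tau.\tag{2.3}$$
The case $u=s$ gives the second inequality in (ii). For (iii), double (2.3) and use $\|m(u\nu)-z\|^2\le2\|m(u\nu)-T_uz\|^2+2\|T_uz-z\|^2$. ∎

The remaining lemmas are needed only for (1.1). Call a bifunction $G:C\times C\to\mathbb R$ admissible if it satisfies the following conditions:

(A1) $G(x,x)=0$;

(A2) $G(x,y)+G(y,x)\le0$;

(A3) $\limsup_{t\downarrow0}G(tz+(1-t)x,y)\le G(x,y)$;

(A4) $G(x,\cdot)$ is convex and lower semi-continuous.

Put $EP(G)=\{z\in C:G(z,y)\ge0\ \forall y\in C\}$. For $x\in H$ and $r>0$, the resolvent $T_r^Gx$ is the point $z\in C$ with $G(z,y)+r^{-1}\langle y-z,z-x\rangle\ge0$ for all $y\in C$. For a maximal monotone operator $M$, put $J_r^M=(I+rM)^{-1}$.

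**Lemma 2.4** ([16,17]) *(i) If $G$ is admissible, then $R_r=T_r^G$ is well defined and firmly non-expansive, with fixed point set $EP(G)$.*

*(ii) Let $A:C\to H$ be $\alpha$-inverse strongly monotone, let $M$ be maximal monotone with domain in $C$, and let $0<r<2\alpha$. Then $R_r=J_r^M(I-rA)$ is non-expansive, with fixed point set $(A+M)^{-1}(0)$. For $q$ in this set,*
$$\|R_ru-q\|^2\le\|u-q\|^2-r(2\alpha-r)\|Au-Aq\|^2-\|u-R_ru-r(Au-Aq)\|^2.$$

*(iii) In both cases, $\|u-R_\rho u\|\le\|u-R_ru\|$ for $0<\rho\le r$.*

For (iii), put $a=u-R_\rho u$, $b=u-R_ru$ and $t=\rho/r$. Monotonicity gives $\langle a-tb,b-a\rangle\ge0$, whence $(\|a\|-\|b\|)(\|a\|-t\|b\|)\le0$.

**Lemma 2.5** ([18]) *Let $a_n\ge0$, $t_n\in(0,1)$, $\sum t_n=\infty$ and $a_{n+1}\le(1-t_n)a_n+t_nb_n$. Suppose that $\limsup_jb_{n_j}\le0$ for every subsequence with $\liminf_j(a_{n_j+1}-a_{n_j})\ge0$. Then $a_n\to0$.*

## 3. MAIN RESULTS

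**Theorem 3.1** *There is an absolute constant $c$ with the following property. Let $S$ be left reversible, $s_1,\dots,s_k\in S$, $0<\varepsilon\le1/2$ and $1\le L\le2$. Then some finite mean with at most*
$$k\,\varepsilon^{-c}\,2^{c(L-1)/\varepsilon^2}$$
*terms is $(\varepsilon,L)$-ergodic for $s_1,\dots,s_k$.*

**Proof** The argument has six steps. Fix an $L$-Lipschitzian representation and a point $x$ with bounded orbit. None of the means constructed below depends on these choices.

Let $\mathbf s=(s_i)_{i\in I}$ be any finite family in $S$, with repetitions allowed, and let $\boldsymbol\nu=(\nu_i)_{i\in I}$ be finite means. Define their centre and defect by
$$z=\frac1{|I|}\sum_im(\nu_i),\qquad\Delta(\mathbf s,\boldsymbol\nu)=\frac1{|I|}\sum_iD(s_i,\nu_i,z).$$
We shall associate with $\mathbf s$ a larger family $\mathbf s'$, and turn means for $\mathbf s'$ into better means for $\mathbf s$.

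**Step 1.** *We construct $\mathbf s'$ and the passage from $\boldsymbol\nu'$ to $\boldsymbol\nu$.*

Fix $n\ge24$ and take permutations of $I$ from Lemma 2.1. Choose $\omega=(i_0,l_1,\dots,l_n)$ uniformly from $\mathcal W=I\times\{1,\dots,16\}^n$, and write $\mathbb E$ for expectation. Put $i_r=\pi_{l_r}(i_{r-1})$. Each $i_r$ is uniform on $I$.

For each $i_0$, the initial segments $(i_0,l_1,\dots,l_r)$ form a rooted tree. Label each segment with $r\ge1$ by $s_{i_r}$. Lemma 2.2 gives elements $u_r=u_r(\omega)$, depending only on $(i_0,l_1,\dots,l_r)$, such that
$$s_{i_r}u_r=u_{r-1},\qquad1\le r\le n.\tag{3.1}$$
Define $\mathbf s'$ on $I'=\mathcal W\times\{1,\dots,n\}\times\{0,1,2\}$ by
$$s'_{(\omega,r,0)}=u_0(\omega),\qquad s'_{(\omega,r,1)}=u_r(\omega),\qquad s'_{(\omega,r,2)}=u_n(\omega).$$

Now let $\boldsymbol\nu'=(\nu'_j)_{j\in I'}$ be finite means with at most $N$ terms each. Let $\rho_i$ be the average of $\nu'_{(\omega,r,0)}$ over the $n16^n$ pairs $(\omega,r)$ with $i_0=i$. Put
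$$\sigma_r=u_r\rho_{i_0},\qquad\nu_i=\frac1n\sum_{r=1}^n\mathbb E[\sigma_r\mid i_r=i].$$
By (3.1),
$$s_i\nu_i=\frac1n\sum_{r=1}^n\mathbb E[\sigma_{r-1}\mid i_r=i].\tag{3.2}$$
Exactly $16^r$ initial segments of length $r$ satisfy $i_r=i$. Hence the number of terms of each $\nu_i$ is at most
$$2\cdot16^n\cdot n16^nN\le2^{9n}N.\tag{3.3}$$
This bound does not depend on $|I|$.

**Step 2.** *We estimate the means $\sigma_r$.*

Let $z$ and $z'$ be the centres of $\boldsymbol\nu$ and $\boldsymbol\nu'$. Write
$$\Delta'=\Delta(\mathbf s',\boldsymbol\nu'),\quad R=12\Delta'+14\tau,\quad m_r=m(\sigma_r),\quad V_r=V(\sigma_r).$$
The numbers $D(s'_j,\nu'_j,z')+\tau$ are nonnegative by Lemma 2.3(ii). Let $a_0,a_1,a_2$ be their averages over the three parts of $I'$, so that $a_0+a_1+a_2=3(\Delta'+\tau)$. In particular $R\ge0$. Since $u_0$ depends only on $i_0$, Lemma 2.3(i) and (ii) give
$$\mathbb E D(u_0,\rho_{i_0},z')+\tau\le a_0,\quad\frac1n\sum_{r=1}^n\mathbb E\|T_{u_r}z'-z'\|^2\le2a_1,\quad\mathbb E\|T_{u_n}z'-z'\|^2\le2a_2.$$
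Put
$$X_r=2(V_r-V_0)+\|m_r-z'\|^2+2\|m_0-z'\|^2.$$
Apply Lemma 2.3(iii) with $s=u_0$, $u=u_r$ and $\nu=\rho_{i_0}$. We obtain
$$\frac1n\sum_{r=1}^n\mathbb EX_r\le2a_0+4a_1\le12(\Delta'+\tau),\qquad\mathbb EX_n\le2a_0+4a_2\le12(\Delta'+\tau).$$
Since $\sigma_0=(s_{i_1}\cdots s_{i_r})\sigma_r$, Lemma 2.3(ii) gives $V_r-V_0\ge-\tau$. Also $z=\frac1n\sum_{r=1}^n\mathbb Em_r$. Therefore
$$\mathbb E[V_n-V_0+\|m_n-z'\|^2]\le R,\qquad\|z-z'\|^2\le\frac1n\sum_{r=1}^n\mathbb E\|m_r-z'\|^2\le R,\tag{3.4}$$
and $\mathbb E[\|m_n-z'\|^2+2\|m_0-z'\|^2]\le R$. By the Cauchy–Schwarz inequality, the number
$$b=(\mathbb E\|m_0-z'\|^2)^{1/2}+(\mathbb E\|m_n-z'\|^2)^{1/2}$$
satisfies
$$b^2\le\tfrac32R.\tag{3.5}$$

**Step 3.** *We show that*
$$\Theta:=\frac1{|I|}\sum_i\big(Q(\nu_i,z)-Q(s_i\nu_i,z)\big)\le\frac{7R}{2n}.\tag{3.6}$$

The function $Q$ is affine in the mean, and each $i_r$ is uniform. By (3.2), the sum over $r$ telescopes:
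$$\begin{aligned}n\Theta&=\mathbb E[Q(\sigma_n,z)-Q(\sigma_0,z)]\\&=\mathbb E[V_n-V_0+\|m_n-z'\|^2-\|m_0-z'\|^2]+2\langle\mathbb E(m_n-m_0),z'-z\rangle\\&\le R+b^2+\|z-z'\|^2.\end{aligned}$$
Now (3.6) follows from (3.4) and (3.5).

**Step 4.** *Put $\tau_0=0$ if all $T_{s_i}$ are non-expansive, and $\tau_0=\tau$ otherwise. We show that*
$$\Delta(\mathbf s,\boldsymbol\nu)\le\frac{132\Delta'+154\tau}{n}+2\tau_0.\tag{3.7}$$

Define functions on $I$ by
$$g(i)=m(\nu_i)-z,\qquad h(i)=m(s_i\nu_i)-z,\qquad g_r(i)=\mathbb E[m_r\mid i_r=i]-z.$$
Then $g=\frac1n\sum_{r=1}^ng_r$ and $\sum_ig(i)=0$. The letter $l_r$ is independent of $(m_{r-1},i_{r-1})$, so
$$\mathbb E[m_{r-1}\mid i_r=i]-z=(Pg_{r-1})(i).$$
Thus (3.2) gives
$$h=Pg+\tfrac1nP(g_0-g_n).$$
The triangle inequality and Jensen's inequality give $\|g_0-g_n\|_2\le b$. Hence, by Lemma 2.1,
$$\|h\|_2^2\le\tfrac12\|g\|_2^2+2b^2/n^2.$$
On the other hand, (2.1) and Lemma 2.3(ii) give $\Theta\ge\|g\|_2^2-\|h\|_2^2-\tau_0$. Together these imply
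$$\|h\|_2^2\le\Theta+\tau_0+4b^2/n^2.$$
Using (3.5), (3.6) and $n\ge24$, we conclude that
$$\Delta(\mathbf s,\boldsymbol\nu)=\Theta+2\|h\|_2^2\le\frac{21R}{2n}+\frac{12R}{n^2}+2\tau_0\le\frac{11R}{n}+2\tau_0.$$
This is (3.7).

**Step 5.** *For every $j\ge0$ and every finite family $\mathbf s$, there are means $\nu_i$, with at most $2^{2376j}$ terms each, such that*
$$\Delta(\mathbf s,\boldsymbol\nu)\le2^{-j}d^2+6\tau.\tag{3.8}$$

For $j=0$, let every $\nu_i$ be the point mass at one element $t\in S$. Then $z=T_tx$ and $D(s_i,\nu_i,z)=\|T_{s_it}x-T_tx\|^2\le d^2$.

Suppose that the assertion holds for $j$ and all families. Form $\mathbf s'$ with $n=264$, apply the assertion to $\mathbf s'$, and construct $\boldsymbol\nu$ as in Step 1. By (3.7),
$$\Delta(\mathbf s,\boldsymbol\nu)\le\tfrac12(2^{-j}d^2+6\tau)+3\tau=2^{-j-1}d^2+6\tau.$$
By (3.3), the bound on the number of terms is multiplied by $2^{9\cdot264}=2^{2376}$.

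**Step 6.** *We construct the required mean.*

Let $\mathbf s=(s_1,\dots,s_k)$, and assume now that the mappings $T_{s_i}$ are non-expansive. Take
$$j=\lceil\log_2(2/\varepsilon^2)\rceil,\qquad n=264+\lceil12000(L-1)/\varepsilon^2\rceil.$$
Form $\mathbf s'$ with this $n$, choose $\boldsymbol\nu'$ by Step 5, and construct $\boldsymbol\nu$ by Step 1. Put $\mu=\frac1k\sum_i\nu_i$, so that $z=T_\mu x$.

Here $\tau_0=0$ and $\tau\le3(L-1)d^2$. Lemma 2.3(ii), (3.7) and (3.8) give
$$\frac1k\sum_i\|T_{s_i}z-z\|^2\le2\Delta(\mathbf s,\boldsymbol\nu)\le2^{-j}d^2+\frac{1892\,\tau}{n}\le\varepsilon^2d^2.$$
The mean $\mu$ has at most $k2^{9n+2376j}$ terms. Since $\varepsilon\le1/2$,
$$9n+2376j\le12000\log_2(1/\varepsilon)+108000(L-1)/\varepsilon^2,$$
and the theorem follows. ∎

The next theorem shows that the factor $k$ and a power of $1/\varepsilon$ are both necessary.

**Theorem 3.2** *Let $k\ge4$ and $0<\varepsilon\le1/10$. Every $(\varepsilon,1)$-ergodic mean for the standard generators of $\mathbb Z^k$ has at least $k/(560\varepsilon^2)$ terms.*

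**Proof** Let $\mu$ be such a mean, with $N$ terms. For $\theta\in[-1,1]^k$, let $t\in\mathbb Z^k$ act on $\mathbb C=\mathbb R^2$ by multiplication by $e^{\pi i\langle t,\theta\rangle}$. Take $x=1$ and put $\hat\mu(\theta)=T_\mu x$. Then $d(x)\le2$ and $|1-e^{\pi i\theta_l}|\ge2|\theta_l|$. By (1.3) and the arithmetic–geometric mean inequality,
$$|\hat\mu(\theta)|^2\prod_{l=1}^k|\theta_l|^{2/k}\le\varepsilon^2.$$
Let $r=\lfloor k/4\rfloor\ge k/7$, and let $\theta$ be uniform. Since $(1-t)^{-1}\le4^t$ on $[0,1/2]$,
$$\mathbb E|\hat\mu|^{2r}\le\varepsilon^{2r}(1-2r/k)^{-k}\le(16\varepsilon^2)^r.$$
The convolution power $\mu^{*r}$ is a probability with at most $\binom{N+r-1}r\le(e(N+r)/r)^r$ terms. By Parseval's identity and the Cauchy–Schwarz inequality,
$$\mathbb E|\hat\mu|^{2r}=\sum_t\mu^{*r}(t)^2\ge\Big(\frac r{e(N+r)}\Big)^r.$$
Therefore $N\ge r\big(\frac1{16e\varepsilon^2}-1\big)\ge k/(560\varepsilon^2)$. ∎

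We now show that the exponential factor in Theorem 3.1 is necessary.

**Theorem 3.3** *There are a countable left amenable semigroup $S$ and elements $a,b\in S$ with the following property. If $1<L\le2$ and a mean with $N$ terms is $(\varepsilon,L)$-ergodic for $a,b$, then*
$$\log_2(2N)\ge\frac{L-1}{72\,\varepsilon^2}.$$
*This remains true if (1.3) is required only for representations with a common fixed point.*

**Proof** We build a representation adapted to the given mean.

**Step 1.** *We define $S$.*

Let $G$ be the group of invertible affine maps of $\mathbb Q$. It is solvable, hence amenable. Let $a(t)=2t$ and $b(t)=2t+1$. By binary expansion, distinct words in $a,b$, including the empty word, are distinct elements of $G$. Let $S_0$ be the free semigroup of nonempty words, and put
$$S=(S_0\times\{0\})\cup(G\times\{1\}),\qquad(g,i)(h,j)=(gh,\max\{i,j\}).$$
A left invariant mean on $G$, placed on $G\times\{1\}$, is left invariant on $S$. We identify $a,b$ with $(a,0),(b,0)$.

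**Step 2.** *We attach weights and labels to $G$.*

Let $\mu$ be a mean on $S$ with $N$ terms. Let $\bar\mu$ be its projection to $G$, and let $E$ be the support of $\bar\mu$. Let $n(g)$ be the number of words $w$, possibly empty, with $w^{-1}g\in E$. Then
$$0\le n(g)\le N,\qquad n(g)=1_E(g)+n(a^{-1}g)+n(b^{-1}g).\tag{3.9}$$
Put $\ell(g)=\log_2(2n(g))$ if $n(g)\ge1$, and $\ell(g)=0$ otherwise. For $s\in\{a,b\}$, define $\delta>0$, $c_g$ and $\Lambda_s$ by
$$4\delta^2=\frac{L-1}{\log_2(2N)},\qquad c_g=L-4\delta^2\ell(g),\qquad\Lambda_s=\{g:n(sg)\ge\max\{1,2n(g)\}\}.$$
We always have $\ell(sg)\ge\ell(g)$, and $\ell(sg)\ge\ell(g)+1$ on $\Lambda_s$. Thus
$$\delta\le\tfrac12,\qquad1\le c_g\le L,\qquad c_{sg}+4\delta^21_{\Lambda_s}(g)\le c_g.\tag{3.10}$$

Let $v_a,v_b$ be an orthonormal basis of $\mathbb R^2$. Put $\phi(g)=0$ if $n(g)=0$. Otherwise put $\phi(g)=v_a$ if $n(a^{-1}g)\ge n(b^{-1}g)$, and $\phi(g)=v_b$ if not. We claim that
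$$\phi(sg)=|\phi(g)|\,v_s\qquad\text{for }g\notin\Lambda_s.\tag{3.11}$$
If $n(sg)=0$, both sides vanish. Otherwise $1\le n(sg)<2n(g)$. By (3.9), the value of $n$ at $g$ is then strictly larger than its value at the other of the two points $a^{-1}sg$, $b^{-1}sg$. Both sides of (3.11) therefore equal $v_s$.

**Step 3.** *We define two non-expansive mappings.*

Let $H=\mathbb R^2\oplus\ell^2(G)$ with the norm $\|(p,\lambda)\|^2=|p|^2+\sum_gc_g\lambda_g^2$. Consider the closed convex set
$$C=\Big\{(p,\lambda):\lambda\ge0,\ \sum_g\lambda_g\le1\Big\}.$$
The group $G$ acts on $\ell^2(G)$ by $ge_h=e_{gh}$, where the $e_h$ are the coordinate vectors. Put $\kappa_s(\lambda)=\sup_{g\in\Lambda_s}\lambda_g$, with $\sup\emptyset=0$, and define on $C$
$$\Psi(\lambda)=\delta\sum_g(2\lambda_g-1)^+\phi(g),$$
$$\Phi_s(p,\lambda)=\min\{|p|,\ \delta(1-2\kappa_s(\lambda))^+\}\,v_s+\delta\sum_{g\in\Lambda_s}(2\lambda_g-1)^+\phi(sg),$$
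$$T_s(p,\lambda)=(\Phi_s(p,\lambda),s\lambda).$$
Each of the two sums has at most one nonzero term.

We claim that $\Phi_s$ is $1$-Lipschitzian for the seminorm $\big(|p|^2+4\delta^2\sum_{g\in\Lambda_s}\lambda_g^2\big)^{1/2}$. On the closed convex subset $\{\kappa_s\le1/2\}$ of $C$, it is $v_s$ times a minimum of two $1$-Lipschitzian functions. On each closed convex subset $\{\lambda_g\ge1/2\}$ with $g\in\Lambda_s$, it equals $\delta(2\lambda_g-1)\phi(sg)$, which is also $1$-Lipschitzian. These subsets cover $C$, and a segment meets only finitely many of them. Subdividing the segment proves the claim. The same argument shows that $\Psi$ is $2\delta$-Lipschitzian for the usual norm of $\ell^2(G)$.

If $y,y'\in C$ and $y-y'=(p,\lambda)$, then (3.10) gives
$$\|T_sy-T_sy'\|^2\le|p|^2+\sum_g\big(4\delta^21_{\Lambda_s}(g)+c_{sg}\big)\lambda_g^2\le\|y-y'\|^2.$$

**Step 4.** *We extend $T_a,T_b$ to an $L$-Lipschitzian representation of $S$.*

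First we check that
$$T_s(\Psi(\lambda),\lambda)=(\Psi(s\lambda),s\lambda).\tag{3.12}$$
If all $\lambda_g\le1/2$, both first components vanish. Suppose that $\lambda_g>1/2$ for some $g$. If $g\in\Lambda_s$, both first components equal $\delta(2\lambda_g-1)\phi(sg)$. If $g\notin\Lambda_s$, then $\kappa_s(\lambda)\le1-\lambda_g$. The minimum in $\Phi_s$ then equals $|\Psi(\lambda)|$ and the sum vanishes, so (3.12) follows from (3.11).

For $w\in S_0$, let $T_{(w,0)}$ be the corresponding composition of $T_a$ and $T_b$. For $g\in G$, put
$$T_{(g,1)}(p,\lambda)=(\Psi(g\lambda),g\lambda).$$
The second component of $T_{(h,j)}(p,\lambda)$ is always $h\lambda$, so $T_{(g,1)}T_{(h,j)}=T_{(gh,1)}$. By (3.12), $T_{(w,0)}T_{(h,1)}=T_{(wh,1)}$. We thus have a representation, and it fixes the origin.

The mappings $T_{(w,0)}$ are non-expansive. By (3.10), the square of the Lipschitz constant of $T_{(g,1)}$ is at most $4\delta^2+L\le2L-1\le L^2$.

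**Step 5.** *We bound the residual from below.*

Take $x=(\Psi(e_1),e_1)$, where $1$ is the identity of $G$. Then $T_{(g,i)}x=(\delta\phi(g),e_g)$, so $d(x)^2\le2\delta^2+2L\le9/2$. Since $\phi$ does not vanish on $E$,
$$z:=T_\mu x=\big(\delta(\theta_av_a+\theta_bv_b),\bar\mu\big),\qquad\theta_a,\theta_b\ge0,\quad\theta_a+\theta_b=1.$$
Put $r_s=\|T_sz-z\|$.

If all values of $\bar\mu$ are at most $1/2$, then $\Phi_s(z)$ is a multiple of $v_s$. Hence $r_a\ge\delta\theta_b$ and $r_b\ge\delta\theta_a$.

If $\bar\mu(g)>1/2$ for some $g$, the coordinate $sg$ gives $r_s\ge\bar\mu(g)-\bar\mu(sg)$. The points $g,ag,bg$ are distinct, so $r_a+r_b>1/2\ge\delta$.

In both cases $r_a+r_b\ge\delta$. Thus (1.3) implies
$$\frac92\varepsilon^2\ge\frac{r_a^2+r_b^2}2\ge\frac{\delta^2}4=\frac{L-1}{16\log_2(2N)},$$
which is the assertion. ∎

**Corollary 3.4** *Let $N(k,\varepsilon,L)$ be the least $N$ such that any $k$ elements of any left reversible semigroup, with repetitions allowed, have an $(\varepsilon,L)$-ergodic mean with at most $N$ terms. For $k\ge4$, $0<\varepsilon\le1/100$ and $1\le L\le2$,*
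$$\frac{k}{560\,\varepsilon^2}\le N(k,\varepsilon,1)\le\frac k{\varepsilon^c},\qquad\log N(k,\varepsilon,L)\asymp\log k+\log\frac1\varepsilon+\frac{L-1}{\varepsilon^2},$$
*with absolute constants. The same bounds hold if only left amenable semigroups are allowed.*

**Proof** Theorem 3.1 gives the upper bounds. Theorem 3.2 gives $N(k,\varepsilon,L)\ge k/(560\varepsilon^2)\ge k\varepsilon^{-1/2}$. In the list $a,b,a,b,\dots$ of length $k$, each letter has frequency at least $1/3$. An $(\varepsilon,L)$-ergodic mean for this list is therefore $(\sqrt{3/2}\,\varepsilon,L)$-ergodic for $a,b$. By Theorem 3.3, $\log_2(2N(k,\varepsilon,L))\ge(L-1)/(108\varepsilon^2)$. The two lower bounds together give the stated order, and both come from left amenable semigroups. ∎

**Corollary 3.5** *Let $S$ be countable and left reversible. There are finite means $\mu_n$, with at most $n$ terms, such that*
$$\sup_{y\in E}\|T_tT_{\mu_n}y-T_{\mu_n}y\|=O\big(n^{-1/(2c+2)}\big)$$
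*for every non-expansive representation with $Fix(S)\ne\emptyset$, every bounded $E\subset C$ and every $t\in S$.*

**Proof** List $S$ as $s_1,s_2,\dots$, with repetitions if necessary, and put $k=\lfloor n^{1/(c+1)}\rfloor$. If $k=1$, let $\mu_n$ be a point mass. Otherwise apply Theorem 3.1 to $s_1,\dots,s_k$ with $\varepsilon=1/k$ and $L=1$. The resulting mean has at most $k^{c+1}\le n$ terms. For $i\le k$, its residual under $T_{s_i}$ is at most $k^{-1/2}d(y)$, and $d$ is bounded on $E$. ∎

**Corollary 3.6** *Let $S$ be countable and left reversible, with a non-expansive representation on $C$, and let $\mu_n$ be as in Corollary 3.5. Let $F_1,\dots,F_m$, $m\ge1$, be admissible bifunctions. Let $A,B:C\to H$ be $\alpha$- and $\beta$-inverse strongly monotone, and let $M,W$ be maximal monotone with domains in $C$. Let $f:C\to C$ be a contraction with coefficient $\eta\in(0,1)$. Let $F$ be a bounded linear operator with $\langle Fx,x\rangle\ge\bar\gamma\|x\|^2$, and let $0<\gamma<\bar\gamma/\eta$. Assume that*
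$$\Omega=Fix(S)\cap(A+M)^{-1}(0)\cap(B+W)^{-1}(0)\cap\bigcap_{j=1}^mEP(F_j)\ne\emptyset,$$
*and that*

*(C1) $\{\beta_n\}$ and $\{\delta_n\}$ lie in a compact subset of $(0,1)$;*

*(C2) $\eta_n\in(0,1)$, $\eta_n\to0$ and $\sum\eta_n=\infty$;*

*(C3) $\{\xi_n\}$ and $\{\zeta_n\}$ lie in compact subsets of $(0,2\alpha)$ and $(0,2\beta)$, respectively, and $\inf_{j,n}r_{j,n}>0$.*

*Then, for every $x_1\in C$, the sequences in (1.1) converge strongly to the unique $q\in\Omega$ such that $\langle Fq-\gamma f(q),p-q\rangle\ge0$ for all $p\in\Omega$.*

**Proof** The set $\Omega$ is closed and convex, and $F-\gamma f$ is Lipschitzian and strongly monotone. Hence $q$ exists and is unique. Put $z_n=T_{\mu_n}y_n$, $a_n=\|x_n-q\|^2$ and $v=\gamma f(q)-Fq$. By non-expansiveness,
$$\|z_n-q\|\le\|y_n-q\|\le\|u_n-q\|\le\|x_n-q\|.\tag{3.13}$$
Choose $\gamma'\in(\gamma\eta,\bar\gamma)$ and put $\rho=\gamma'-\gamma\eta$. For small $t>0$ we have $\|I-tF\|^2\le1-2t\bar\gamma+t^2\|F\|^2\le(1-t\gamma')^2$. Thus, for large $n$,
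$$\|x_{n+1}-q-\eta_nv\|\le(1-\rho\eta_n)\|x_n-q\|.$$
It follows that the sequences are bounded and that, for large $n$,
$$a_{n+1}\le(1-\rho\eta_n)a_n+2\eta_n\langle v,x_{n+1}-q\rangle.\tag{3.14}$$
Since $x_{n+1}=\beta_nx_n+(1-\beta_n)z_n+O(\eta_n)$, we also have
$$a_{n+1}\le a_n-(1-\beta_n)(a_n-\|y_n-q\|^2)-\beta_n(1-\beta_n)\|x_n-z_n\|^2+O(\eta_n).$$

Consider a subsequence along which $\liminf(a_{n+1}-a_n)\ge0$. Along it, $x_n-z_n\to0$, $x_{n+1}-x_n\to0$ and $a_n-\|y_n-q\|^2\to0$. By Lemma 2.4(i) and (ii), (C1) and (C3), the displacement in each resolvent step and in each forward–backward step tends to zero. By Lemma 2.4(iii), this remains true at the same input points when the step parameters are replaced by a fixed positive lower bound. Corollary 3.5 gives $z_n-T_tz_n\to0$ for every $t$.

The demiclosedness principle for non-expansive mappings now places every weak cluster point of the subsequence in $\Omega$. Hence $\limsup\langle v,x_{n+1}-q\rangle\le0$ along it. Lemma 2.5 and (3.14) give $x_n\to q$, and (3.13) gives the remaining assertions. ∎

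**Remark 3.7** *We comment on the scope of these results.*

(a) A finite mean with $\|s_i\mu-\mu\|_1\le\varepsilon^2/3$ for all $i$ is $(\varepsilon,L)$-ergodic for every $L$. Indeed, with $\vartheta=\|s_i\mu-\mu\|_1\le2$, formula (2.2) gives $D(s_i,\mu,m(\mu))\le\frac12(\vartheta+\vartheta^2)d^2\le\frac32\vartheta d^2$, and Lemma 2.3(ii) applies. Theorem 3.1 replaces such means, whose size has no bound independent of $S$, by means of controlled size. It also covers non-amenable groups.

(b) Corollary 3.6 uses neither left regularity nor any condition on successive differences of the means or parameters. Its proof is standard once (1.2) is known. Li and Gao allow means on proper subspaces of $B(S)$, so their hypothesis on $S$ and ours are not formally comparable.

(c) We count the terms of a mean, not the lengths of its elements as words. The exponent obtained in Theorem 3.1 is far too large for computation. We have not determined the best exponent for $L=1$; Theorem 3.2 shows only that it is at least $2$.
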